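\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lind}{\ell_{\mathrm{ind}}}
\newcommand{\lcon}{\ell_{\mathrm{con}}}

\begin{document}
\title{On the Order of the Sub-Packetization of Constant-Rate Optimal-Access MSR Codes for Multiple-Node Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal-access $(n,k)$ MSR codes that repair $h$ failed nodes centrally from any $d$ helpers. We assume that $k-h$ and $d-k$ are linear in $n$, and that the symbols read at a helper do not depend on the choice of the other helpers, which is automatic for $d=n-h$. Let
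\[
\omega=\ln\Bigl(1-\frac{h}{d-k+h}\Bigr)\Big/\ln\Bigl(1-\frac hn\Bigr).
\]
If $\omega$ stays bounded away from the integers, we prove that the minimum sub-packetization is $\Theta(n^{\lceil\omega\rceil})$, uniformly in $h$. For $h$ proportional to $n$, the earlier lower bounds of Wang, Zhang and Hu are constant, and the earlier constructions are at least exponential. Our lower bound uses Friedgut's junta theorem and also covers nonlinear codes. The matching codes are linear, and we prove their existence over fields of size at least $4^n$.
\end{abstract}

\section{Introduction}
A distributed storage system spreads a file over many nodes and must rebuild whatever is lost when some of them fail. Among maximum distance separable (MDS) codes, optimal-access minimum storage regenerating (MSR) codes do this with the least possible traffic and the fewest possible reads. In exchange, each node has to be split into many small symbols. We ask how many symbols are needed when the code rate is constant and several nodes are rebuilt together.

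\subsection{Single-Node Repair}
Let $Q$ be a finite alphabet with $|Q|\ge2$. An $(n,k,\ell)$ \emph{MDS array code} is a set $\C\subseteq(Q^\ell)^n$ whose projection onto any $k$ of the $n$ nodes is a bijection onto $(Q^\ell)^k$. Node $i$ stores $C_i=(c_{i,y})_{y\in[\ell]}$. We call the indices $y$ \emph{rows}, and their number $\ell$ is the \emph{sub-packetization}. The code is \emph{linear} if $Q=\F_q$ and $\C$ is a subspace. Put $r=n-k$.

By the cut-set bound of Dimakis et al.~\cite{Dimakis}, repairing one node from $d$ helpers takes at least $\ell/(d-k+1)$ symbols per helper on average. For linear codes that read only this much, Tamo et al.~\cite{Tamo} proved $\ell\ge r^{(k-1)/r}$ when $d=n-1$. Writing $s=d-k+1$, Balaji et al.~\cite{Balaji} obtained $\ell\ge\min\{s^{\lceil(n-1)/s\rceil},s^{k-1}\}$ when a helper's reads do not depend on the other helpers. Codes with $\ell=s^{\lceil n/s\rceil}$ are given in~\cite{Sasidharan,YeBargAccess} for $d=n-1$ and in~\cite{Rawat} for general $d$. So for one failure and $d-k$ linear in $n$, the optimal sub-packetization is polynomial in $n$, and its degree is essentially known.

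\subsection{Multiple-Node Repair}
In the centralized model, one repair center collects data from $d$ helpers and rebuilds $h$ failed nodes. Throughout the paper the parameters are \emph{admissible}, meaning that
\[
1\le h<k<d\le n-h,
\]
and we write $s=d-k+h$. Thus $h<s\le r$ and $2h+2\le n$. The cut-set bound is now $h\ell/s$ symbols per helper~\cite{Cadambe}. For $S\subseteq[\ell]$, let $C_j[S]=(c_{j,y})_{y\in S}$.

\begin{definition}
An $(n,k,\ell)$ MDS array code is an \emph{optimal-access $(h,d)$ centralized MSR code} if the following holds. For all disjoint $F,R\subseteq[n]$ with $|F|=h$ and $|R|=d$, there are \emph{repair sets} $S^R_{j\to F}\subseteq[\ell]$, $j\in R$, of size $\beta=h\ell/s$, such that $(C_j[S^R_{j\to F}])_{j\in R}$ determines $(C_i)_{i\in F}$. The repair sets are \emph{independent of the remaining helpers} if $S^R_{j\to F}=S_{j\to F}$, and \emph{constant} if $S^R_{j\to F}=S_F$.
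\end{definition}

For linear codes, the repair sets are the sets of nonzero columns of the repair matrices, and these two classes are the ones studied in~\cite{Balaji,WZH}. If $d=n-h$, there is only one choice of $R$, so independence of the remaining helpers is no restriction.

Wang, Zhang and Hu~\cite{WZH} gave the first lower bounds for $h\ge2$. For linear codes in either class, their bounds are roughly
\begin{equation}\label{eq:old}
\ell\ge\min\bigl\{(s/h)^{k/h},\,(s/h)^{\lceil n/s\rceil}\bigr\}.
\end{equation}
They improved this for high-rate codes by letting the failure sets overlap. All of their bounds are $O(1)$ when $h$ is proportional to $n$.

For $h\ge2$, the optimal-access constructions that we know of have at least exponential sub-packetization at constant rate. They include zigzag codes~\cite{WTB}, the codes of Ye and Barg~\cite{YeBarg} with $\ell=\operatorname{lcm}(d-k+1,\dots,s)^n$, and those of Li et al.~\cite{Li} with $\ell=(s/h)^n$ for $h\mid s$. The optimal-access cooperative codes of~\cite{ZZW,ZXL} are also at least exponential. Without optimal access, $\ell=s(d-k+1)^{\lceil n/2\rceil}$ is achieved in~\cite{ZLH}. Gao and Hou~\cite{GaoHou} achieve $\ell=s$ under functional repair, where the lost symbols need not be restored. We consider exact repair only.

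\subsection{Main Results}
Our bounds are governed by the number
\[
\omega=\omega(n,k,h,d):=\frac{\ln(1-h/s)}{\ln(1-h/n)}
=\int_0^h\frac{dy}{s-y}\bigg/\int_0^h\frac{dy}{n-y}.
\]
It is a weighted average over $[0,h]$ of the increasing function $(n-y)/(s-y)$. Hence it increases with $h$ when $n$ and $s$ are fixed, and
\begin{equation}\label{eq:omega}
1<\frac ns\le\omega\le\frac{n}{d-k}.
\end{equation}
In all statements, $w$ is a positive integer and $0<\varepsilon<1$.

\begin{theorem}\label{thm:lower}
There is $\kappa=\kappa(w,\varepsilon)>0$ with the following property. Let $\C$ be an optimal-access $(h,d)$ centralized MSR code, linear or not, with repair sets independent of the remaining helpers. If $k-h\ge\varepsilon n$ and $\omega\ge w-1+\varepsilon$, then
\[
\ell\ge\kappa\,(d-k)^w .
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $n>k\ge2$, let $N\ge2w\lceil4w/\varepsilon\rceil^2n$ be an integer, and let $q\ge4^n$ be a prime power. There is a linear $(n,k,\ell=N^w)$ MDS array code over $\F_q$ with the following property, simultaneously for all admissible $(h,d)$ with $\omega\le w-\varepsilon$. For every set $F$ of $h$ nodes there is a set $S$ of $h\lceil\ell/s\rceil$ rows such that the nodes of $F$ can be recovered from the rows $S$ of any $d$ other nodes.

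In particular, for each such pair with $s\mid\ell$, the code is an optimal-access $(h,d)$ centralized MSR code with constant repair sets.
\end{theorem}

Let $\lind$ be the least $\ell$ of an optimal-access $(h,d)$ centralized MSR code over any alphabet, with repair sets independent of the remaining helpers. Let $\lcon$ be the least $\ell$ of a linear one, over any finite field, with constant repair sets. Clearly $\lind\le\lcon$.

\begin{theorem}\label{thm:tight}
Suppose that $k-h\ge\varepsilon n$ and $d-k\ge\varepsilon n$. Then
\[
\kappa_1n^{\lceil\omega-\varepsilon\rceil}\le\lind\le\lcon\le\kappa_2n^{\lceil\omega+\varepsilon\rceil},
\]
where $\kappa_1,\kappa_2>0$ depend only on $\varepsilon$. In particular, if $\omega$ has distance more than $\varepsilon$ from every integer, then $\lind$ and $\lcon$ are both $\Theta_\varepsilon(n^{\lceil\omega\rceil})$.
\end{theorem}

At the rates $\frac12,\frac23,\frac34,\dots$, with $d=n-h$ and $h=o(n)$, the number $\omega$ tends to an integer. The next result treats this case.

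\begin{theorem}\label{thm:boundary}
Suppose that $k-h\ge\varepsilon n$, $d-k\ge\varepsilon n$, $n=us$ for an integer $u$, and $\omega\le u+1-\varepsilon$. If $h\ge2$, then $\lcon=\Theta_\varepsilon(n^{u+1})$. If $h\ge u+2$, then also $\lind=\Theta_\varepsilon(n^{u+1})$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item For $h=1$ and $n=us$, the value $\ell=s^u$ is achievable. So in the setting of Theorem~\ref{thm:boundary}, the second failure multiplies $\lcon$ by a factor of order exactly $n$.
\item Since $\omega$ increases with $h$ for fixed $s$, a code that Theorem~\ref{thm:upper} makes optimal for $(h,d)$ is also optimal for $(h',d+h-h')$, for all $1\le h'\le h$.
\item Puncturing to $d+h$ nodes shows that Theorem~\ref{thm:lower} holds for arbitrary repair sets if $n$ is replaced by $d+h$ in its hypotheses and in $\omega$.
\end{enumerate}
\end{remark}

The number $\omega$ arises as follows. An average row is read for a fraction $h/s$ of all failure sets. We show that if $\ell$ is much smaller than $(d-k)^w$, then nearly all failure sets that read a given row meet one set of $w-1$ nodes. Such a set meets a fraction of about $1-(1-h/n)^{w-1}$ of the failure sets, which is too few if $\omega>w-1$.

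\subsection{Outline of This Paper}
Section~\ref{sec:setting} derives an inequality for intersections of repair sets. Section~\ref{sec:lower} applies it to random sets of nodes and proves Theorem~\ref{thm:lower}. Section~\ref{sec:upper} builds the codes of Theorem~\ref{thm:upper}. Section~\ref{sec:tight} deduces Theorems~\ref{thm:tight} and~\ref{thm:boundary}, and Section~\ref{sec:conclusion} compares the results with earlier bounds.

\section{Information-Theoretic Settings for Centralized Repair}\label{sec:setting}
In this section and the next, $\C$ is an optimal-access $(h,d)$ centralized MSR code with repair sets $S_{j\to F}$ independent of the remaining helpers. Let $(C_1,\dots,C_n)$ be a uniformly random codeword, and let $H$ denote entropy to the base $|Q|$. The symbols of any $k$ nodes are independent and uniform. We write $C_A=(C_i)_{i\in A}$ and $X-i=X\setminus\{i\}$.

The first lemma is an entropy version of the interference alignment conditions in~\cite[Lemma~1]{WZH}.

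\begin{lemma}\label{lem:align}
Let $F\subseteq K\subseteq[n]$ with $|F|=h$ and $|K|=k$, and put $Y_j=C_j[S_{j\to F}]$ for $j\notin F$.
\begin{enumerate}
\item If $P\subseteq[n]\setminus K$ and $|P|=s$, then the symbols of $Y_P=(Y_p)_{p\in P}$ are independent and uniform given $C_{K\setminus F}$.
\item If $i\in K\setminus F$ and $p\notin K$, then $Y_p$ is a function of $(Y_i,C_{K-i})$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $(K\setminus F)\cup P$ has $d$ elements, so it can serve as the helper set. Hence
\[
H(Y_P\mid C_{K\setminus F})\ge H(C_F\mid C_{K\setminus F})=h\ell.
\]
Since $Y_P$ has $s\beta=h\ell$ symbols, 1) follows.

For 2), choose such a set $P$ containing $p$, and let $A=(K\setminus F)-i$. As $(Y_P,Y_i,C_A)$ determines $C_F$,
\begin{align*}
h\ell+\beta\ge H(Y_P,Y_i\mid C_A)&=H(Y_P,Y_i,C_F\mid C_A)\\
&=h\ell+\beta+H(Y_P\mid Y_i,C_{K-i}).
\end{align*}
So the last entropy is zero.
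\end{proof}

The recursions in~\cite{WZH} concern failure sets that are disjoint or are overlapping intervals. The next lemma extends them to an arbitrary family.

\begin{lemma}\label{lem:key}
Let $X\subseteq[n]$ with $|X|<k$, and let $\cH$ be a family of $h$-subsets of $X$. For $j\in[n]$ put
\[
U_j=\bigcap_{F\in\cH,\ j\notin F}S_{j\to F},
\]
where an empty intersection is $[\ell]$. Then $|U_p|$ is the same for all $p\notin X$, and
\[
s\,|U_p|\le\sum_{i\in F}|U_i|\qquad\text{for all }F\in\cH,\ p\notin X.
\]
\end{lemma}
\begin{proof}
Let $K\supseteq X$ have $k$ elements, and let $p\notin K$. Regard $C_p[U_p]$ as a function of $C_K\in Q^{k\ell}$. If $i\in K$ and $y\notin U_i$, then some $F'\in\cH$ has $i\notin F'$ and $y\notin S_{i\to F'}$. Since $U_p\subseteq S_{p\to F'}$, part 2) of Lemma~\ref{lem:align} shows that the function does not depend on the variable $c_{i,y}$. Therefore
\begin{equation}\label{eq:function}
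C_p[U_p]\ \text{ is a function of }\ (C_i[U_i])_{i\in K}.
\end{equation}

Given distinct $i,p\notin X$, choose $K\supseteq X\cup\{i\}$ with $p\notin K$. The MDS property and~\eqref{eq:function} give
\[
|U_p|=H(C_p[U_p]\mid C_{K-i})\le|U_i|.
\]
Exchanging $i$ and $p$ gives equality.

Finally, let $F\in\cH$. Choose any $k$-set $K\supseteq X$ and any $s$-set $P$ disjoint from $K$. By part 1) of Lemma~\ref{lem:align} and~\eqref{eq:function},
\[
\sum_{p\in P}|U_p|=H\bigl((C_p[U_p])_{p\in P}\mid C_{K\setminus F}\bigr)\le\sum_{i\in F}|U_i|.\qedhere
\]
\end{proof}

We will work in one of two settings.
\begin{itemize}
\item[(I)] Let $V=[n-1]$, and write $S_F=S_{n\to F}$ for $h$-sets $F\subseteq V$.
\item[(C)] If the repair sets are constant, we may instead let $V=[n]$.
\end{itemize}
In both settings put $v=|V|$, so that $k\le v$ and $h/v\le1/2$. For a row $x$ and a set $X\subseteq V$, define
\[
\cG_x=\Bigl\{F\in\binom Vh:x\in S_F\Bigr\},\qquad
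g_x(X)=\Bigl|\bigcap_{F\in\cG_x,\ F\subseteq X}S_F\Bigr|.
\]
The function $g_x$ is nonincreasing. The intersection contains $x$, so $1\le g_x\le\ell$.

Suppose that $|X|<k$, and let $\cH=\{F\in\cG_x:F\subseteq X\}$. The first assertion of Lemma~\ref{lem:key} gives $|U_p|=g_x(X)$ for $p\notin X$. Applied to $X-i$, it gives $|U_i|=g_x(X-i)$ for $i\in X$. Thus $s\,g_x(X)\le\sum_{i\in F}g_x(X-i)$ for $F\in\cH$. Subtracting $h\,g_x(X)$ and using monotonicity, we obtain
\begin{equation}\label{eq:gradient}
\sum_{i\in X}\bigl(g_x(X-i)-g_x(X)\bigr)\ge(d-k)\,g_x(X)
\end{equation}
whenever $|X|<k$ and $X$ contains a member of $\cG_x$.

\section{Lower Bounds Using Juntas}\label{sec:lower}
Keeping only the largest of the $h$ terms in Lemma~\ref{lem:key} gains a factor $s/h$ per step, as in~\eqref{eq:old}. We instead take $X$ at random. The left side of~\eqref{eq:gradient} then becomes a derivative, and each step gains a factor of order $d-k$.

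\subsection{Random Sets of Nodes}
Let $\mu_p$ be the law of a random set $X\subseteq V$ that contains each element independently with probability $p$, and let $\E_p$ be the corresponding expectation. A family $\cU\subseteq2^V$ is \emph{increasing} if it is closed under taking supersets. In that case $\mu_p(\cU)$ is nondecreasing in $p$. We use three standard results.
\begin{itemize}
\item \emph{Harris's inequality}~\cite{Harris}. If $\cU$ and $\cV$ are increasing, then $\mu_p(\cU\cap\cV)\ge\mu_p(\cU)\mu_p(\cV)$.
\item \emph{The Margulis--Russo formula}~\cite[Sec.~8.4]{ODonnell}. For $f:2^V\to\mathbb R$,
\[
p\,\frac{d}{dp}\E_pf=\E_p\sum_{i\in X}\bigl(f(X)-f(X-i)\bigr).
\]
\item \emph{Friedgut's junta theorem}~\cite{Friedgut}; see also~\cite[Sec.~10.3]{ODonnell}. For all $\gamma,\tau,I>0$ there is $L$, independent of $V$, with the following property. Let $\gamma\le p\le1-\gamma$, and let $\cU$ be increasing with $\frac{d}{dp}\mu_p(\cU)\le I$. Then there are $J\subseteq V$ with $|J|\le L$ and a family $\mathcal J$, membership in which depends only on $X\cap J$, such that $\mu_p(\cU\triangle\mathcal J)\le\tau$.
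\end{itemize}
Varying $p$ until the junta theorem applies is a device used by Dinur and Safra~\cite{DinurSafra} and by Dinur and Friedgut~\cite{DinurFriedgut}.

For an increasing family $\cU$, define the increasing subfamilies
\[
\cU_i=\{X:X-i\in\cU\},\qquad\cU^\circ=\bigcap_{i\in V}\cU_i .
\]

\begin{lemma}\label{lem:interior}
For all $\gamma,\alpha\in(0,1]$ there is $\alpha'=\alpha'(\gamma,\alpha)>0$ with the following property. If $\gamma\le p\le1-3\gamma$, the family $\cU$ is increasing, and $\mu_p(\cU_i)\ge\alpha$ for every $i\in V$, then $\mu_{p+2\gamma}(\cU^\circ)\ge\alpha'$.
\end{lemma}
\begin{proof}
By the mean value theorem, the derivative of the measure of $\cU$ is at most $1/\gamma$ at some $p'\in[p,p+\gamma]$. Apply the junta theorem at $p'$ with $\tau=\alpha\gamma/4$. It gives $J$ and $\mathcal J$ with $|J|\le L=L(\gamma,\alpha)$.

Since $\mu_{p'}(\cU)\ge\alpha$, we have $\mu_{p'}(\mathcal J)\ge\alpha/2$. So the probability of $X\notin\cU$ given $X\in\mathcal J$ is at most $\gamma/2$. By averaging, the same bound holds given $X\cap J=B$, for some $B\subseteq J$. As $\cU$ is increasing, the increasing family
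\[
\cV=\{X:X\cup J\in\cU\}
\]
satisfies $\mu_{p+\gamma}(\cV)\ge\mu_{p'}(\cV)\ge1-\gamma/2$.

Draw $X$ from $\mu_{p+2\gamma}$, and delete each of its elements independently with probability $\gamma/(p+2\gamma)\ge\gamma$. The resulting set $X'$ has law $\mu_{p+\gamma}$. If $X\notin\cV^\circ$, fix $i$ with $X-i\notin\cV$. With conditional probability at least $\gamma$ we have $X'\subseteq X-i$, and then $X'\notin\cV$. Hence $\gamma(1-\mu_{p+2\gamma}(\cV^\circ))\le\gamma/2$, that is, $\mu_{p+2\gamma}(\cV^\circ)\ge1/2$.

If $X\in\cV^\circ$ and $X\supseteq J$, then $X-i=(X-i)\cup J\in\cU$ for every $i\notin J$. Therefore
\[
\cU^\circ\supseteq\cV^\circ\cap\{X:X\supseteq J\}\cap\bigcap_{i\in J}\cU_i .
\]
By Harris's inequality, the right side has measure at least $\alpha':=\frac12(\gamma\alpha)^L$.
\end{proof}

We also need a consequence of the Kruskal--Katona theorem. Its proof is in the Appendix.

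\begin{lemma}\label{lem:shadow}
Let $t\ge1$ be an integer, let $\gamma>0$ and $v\ge\gamma^{-2}$, and let $p=h/v+\gamma\le1$. If $\cG\subseteq\binom Vh$ has at least $(h/v)^t\binom vh$ members, then
\[
\mu_p\{X:X\text{ contains a member of }\cG\}\ge\gamma^t/2 .
\]
\end{lemma}

\subsection{The Failure Sets That Read One Row}
For a fixed row $x$ and $T\subseteq V$, let $\cE_T$ be the increasing family of all $X$ such that $X\setminus T$ contains a member of $\cG_x$.

\begin{lemma}\label{lem:growth}
For every $w$ and all $\gamma,\alpha\in(0,1]$ there are $\kappa>0$ and $v_0$ with the following property. Let $v\ge v_0$, $p\ge\gamma$ and $(p+(3w+1)\gamma)v<k$. If some row $x$ satisfies $\mu_p(\cE_T)\ge\alpha$ for all $T\subseteq V$ with $|T|\le w-1$, then $\ell\ge\kappa(d-k)^w$.
\end{lemma}
\begin{proof}
Write $g=g_x$ and $p_j=p+3j\gamma$. We prove by induction on $j=0,\dots,w$ that there are constants $\alpha_j,\Lambda_j>0$, depending only on $j,\gamma,\alpha$, such that
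\begin{equation}\label{eq:induction}
\mu_{p_j}\Bigl\{X:g(X\setminus T)\le\frac{\Lambda_j\ell}{(d-k)^j}\Bigr\}\ge\alpha_j
\qquad\text{whenever }|T|\le w-j .
\end{equation}
Since $g\ge1$, the case $j=w$ gives the lemma with $\kappa=1/\Lambda_w$. For $j=0$ take $\alpha_0=\Lambda_0=1$.

Assume~\eqref{eq:induction} for some $j<w$, and fix $T$ with $|T|\le w-j-1$. Put
\[
\lambda=\frac{\Lambda_j\ell}{(d-k)^j},\qquad\cU=\{X:g(X\setminus T)\le\lambda\}.
\]
The family $\cU$ is increasing. Applying~\eqref{eq:induction} to $T\cup\{i\}$ gives $\mu_{p_j}(\cU_i)\ge\alpha_j$ for every $i\in V$. Also $\gamma\le p_j\le1-3\gamma$, because $k\le v$. By Lemma~\ref{lem:interior} and Harris's inequality,
\begin{equation}\label{eq:good}
\mu_{p'}(\cU^\circ\cap\cE_T)\ge a:=\alpha\cdot\alpha'(\gamma,\alpha_j)
\qquad\text{for all }p'\in[p_j+2\gamma,p_{j+1}].
\end{equation}

Define
\[
f(X)=\min\{g(X\setminus T),\lambda\},\qquad
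Z(X)=\sum_{i\in X}\bigl(f(X-i)-f(X)\bigr)\ge0 .
\]
The function $f$ takes values in $[0,\lambda]$, and the interval in~\eqref{eq:good} has length $\gamma$. By the mean value theorem and the Margulis--Russo formula, $\E_{p'}Z\le\lambda/\gamma$ for some $p'$ in that interval. Fix this $p'$.

By Markov's inequality, $Z(X)>4\lambda/(a\gamma)$ has probability at most $a/4$. Since $k>(p'+\gamma)v$, Chebyshev's inequality shows that $|X|\ge k$ has probability at most $1/(4\gamma^2v)$. This is at most $a/4$ provided that $v_0\ge1/(a\gamma^2)$. Hence, with probability at least $a/2$,
\[
X\in\cU^\circ\cap\cE_T,\qquad|X|<k,\qquad Z(X)\le\frac{4\lambda}{a\gamma}.
\]
Consider such a set $X$. As $X\in\cU^\circ$, the truncation at $\lambda$ affects neither $f(X)$ nor any $f(X-i)$. So $Z(X)$ equals the left side of~\eqref{eq:gradient} for the set $X\setminus T$. That inequality applies because $X\in\cE_T$ and $|X|<k$, and it gives
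\[
g(X\setminus T)\le\frac{Z(X)}{d-k}\le\frac{4\Lambda_j}{a\gamma}\cdot\frac{\ell}{(d-k)^{j+1}} .
\]
The sets $X$ for which $g(X\setminus T)$ is at most the right side form an increasing family, and $p'\le p_{j+1}$. This proves~\eqref{eq:induction} for $j+1$, with $\alpha_{j+1}=a/2$ and $\Lambda_{j+1}=4\Lambda_j/(a\gamma)$.
\end{proof}

For $0\le u\le v$, let
\[
\pi_u=1-\binom{v-u}{h}\Big/\binom vh
\]
be the fraction of $h$-subsets of $V$ that meet a given $u$-set. The double counting in the next proof goes back to~\cite{Tamo}.

\begin{lemma}\label{lem:criterion}
For all $w,\varepsilon$ and every integer $t\ge1$ there are $\kappa>0$ and $n_0$ with the following property. In setting (I) or (C), suppose that $n\ge n_0$, $k-h\ge\varepsilon n$ and
\begin{equation}\label{eq:excess}
\frac hs-\pi_{w-1}\ge\Bigl(\frac hv\Bigr)^t .
\end{equation}
Then $\ell\ge\kappa(d-k)^w$.
\end{lemma}
\begin{proof}
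We have $\sum_x|\cG_x|=\sum_F|S_F|=\binom vh h\ell/s$. So some row $x$ has $|\cG_x|\ge\frac hs\binom vh$. By~\eqref{eq:excess}, every set $T$ with $|T|\le w-1$ is disjoint from at least $(h/v)^t\binom vh$ members of $\cG_x$.

Put $\gamma=\varepsilon/(6w+4)$ and $p=h/v+\gamma$. Then
\[
(p+(3w+1)\gamma)v=h+\varepsilon v/2<k .
\]
Lemma~\ref{lem:shadow} gives $\mu_p(\cE_T)\ge\gamma^t/2$ for all these $T$. Now apply Lemma~\ref{lem:growth} with $\alpha=\gamma^t/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\ell\ge1$, bounded values of $n$ are covered by decreasing $\kappa$. So assume that $n$ is large in terms of $w$ and $\varepsilon$. We use setting (I), and put $\eta=h/n<1/2$. From $\omega\ge w-1+\varepsilon$ and $(1-\eta)^\varepsilon\le1-\varepsilon\eta$ we get
\[
1-\frac hs=(1-\eta)^\omega\le(1-\eta)^{w-1}-2^{1-w}\varepsilon\eta .
\]
For $1\le j<w$ and $n\ge2w$, we have $\eta\le h/(n-j)\le\min\{1,\eta+2w\eta/n\}$. Hence
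\[
1-\pi_{w-1}=\prod_{j=1}^{w-1}\Bigl(1-\frac h{n-j}\Bigr)\ge(1-\eta)^{w-1}-\frac{2w^2\eta}{n}.
\]
For large $n$ it follows that
\[
\frac hs-\pi_{w-1}\ge2^{-w}\varepsilon\eta\ge2^{-w-1}\varepsilon\,\frac hv .
\]
As $h/v\le1/2$, condition~\eqref{eq:excess} holds for any integer $t$ with $2^{1-t}\le2^{-w-1}\varepsilon$. Lemma~\ref{lem:criterion} completes the proof.
\end{proof}

\section{A Construction with Constant Repair Sets}\label{sec:upper}
As in the single-failure codes of~\cite{Sasidharan,Rawat,YeBargAccess}, we index the rows by words, and a parity check links rows that differ in certain digits. In those codes each node is attached to one digit position. Here every node is attached to all positions, and some letters are attached to no node. These spare letters let us adjust the size of a repair set.

\subsection{The Parity-Check Equations}
Let $w,\varepsilon,N,q$ be as in Theorem~\ref{thm:upper}. Put
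\[
\Delta=\lceil4w/\varepsilon\rceil,\qquad M=\lfloor(1-1/\Delta)N/n\rfloor .
\]
Partition an alphabet $\Sigma$ of size $N$ into sets $O_1,\dots,O_n$ of size $M$ and a set $D$ of spare letters. Then $|D|\ge N/\Delta$. For a word $x\in\Sigma^u$ of any length $u\ge0$ and a node $i$, let
\[
\Gamma_i(x)=\{y\in\Sigma^u:y_a=x_a\text{ whenever }x_a\notin O_i\}.
\]
Note that $x\in\Gamma_i(x)$. The rows of our code are the words of $\Sigma^w$. It is defined by the $r\ell$ equations
\begin{equation}\label{eq:checks}
\sum_{i=1}^n\ \sum_{y\in\Gamma_i(x)}\xi_{t,x,i,y}\,c_{i,y}=0,\qquad t\in[r],\ x\in\Sigma^w .
\end{equation}
We call the $r$ equations with a given $x$ the \emph{checks at $x$}. The coefficients $\xi_{t,x,i,y}\in\F_q$ are chosen at the end.

\subsection{The Repair Sets}
Fix a set $F$ of $h$ nodes. For $0\le m\le M$, let $O_i(m)$ consist of the first $m$ letters of $O_i$ in some fixed order, and put $O_F(m)=\bigcup_{i\in F}O_i(m)$.

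\begin{definition}
Let $S\subseteq\Sigma^u$ have density $f=|S|/N^u$.
\begin{enumerate}
\item $S$ is \emph{closed} if, whenever $x\in S$ and $x_a\in O_j$ with $j\notin F$, every word obtained from $x$ by changing the $a$th digit lies in $S$.
\item $S$ is \emph{balanced} if each pair $(i,y)\in F\times\Sigma^u$ can distribute a total weight $f/h$, in nonnegative parts, among the words $x\in S$ with $y\in\Gamma_i(x)$, so that every $x\in S$ receives total weight $1$.
\end{enumerate}
\end{definition}

The empty set is closed and balanced. If $S$ is closed, then changing one digit at a time shows that $\Gamma_j(x)\subseteq S$ for all $x\in S$ and $j\notin F$. So the checks at $S$ involve only the rows $S$ of the surviving nodes. Balance will ensure that these checks determine the lost symbols.

For $z\in\Sigma$, the \emph{slice} $S_z$ is the set $\{x'\in\Sigma^{u-1}:(z,x')\in S\}$. We denote its density by $f_z$.

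\begin{lemma}\label{lem:glue}
Let $u\ge1$ and $1\le m\le M$, and let $S\subseteq\Sigma^u$ have density $f$. Suppose that $S_z=\Sigma^{u-1}$ for $z\in O_F(m)$, and that every other slice is balanced with $f_z\le f$. Then $S$ is balanced.
\end{lemma}
\begin{proof}
Consider a pair $(i,y)$ with $y=(z,y')$. If $z\in O_F(m)$, it sends all its weight to $y$ itself. Otherwise it sends weight $f_z/h$ into the slice $S_z$, according to a distribution that balances $S_z$. It divides the remaining weight $(f-f_z)/h$ equally among the $m$ words $(z',y')$ with $z'\in O_i(m)$. All of these moves are allowed by the definition of $\Gamma_i$.

A word of $S$ whose first letter is outside $O_F(m)$ receives weight $1$. A word whose first letter is in $O_F(m)$ receives
\[
f+\frac1{hm}\sum_{z\notin O_F(m)}(f-f_z).
\]
Since $Nf=hm+\sum_{z\notin O_F(m)}f_z$, the displayed sum equals $hm(1-f)$. So this word also receives weight $1$.
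\end{proof}

For a fixed $m\le M$ and $0\le\nu\le M$, define
\[
B_u(\nu)=\{x\in\Sigma^u:x_a\in O_F(m)\text{ for some }a<u,\text{ or }x_u\in O_F(\nu)\}.
\]
These sets increase with $\nu$. Their sizes
\[
b_u(\nu)=N^u-(N-hm)^{u-1}(N-h\nu)
\]
are multiples of $h$. The next lemma supplies all multiples of $h$ between consecutive sizes.

\begin{lemma}\label{lem:tune}
Let $\Delta^2\le m\le M$, $u\ge1$ and $0\le\nu\le M-u\Delta$. Let $b$ be a multiple of $h$ with $b_u(\nu)\le b<b_u(\nu+1)$. Then there is a closed balanced set $S$ with $B_u(\nu)\subseteq S\subseteq\Sigma^u$ and $|S|=b$.
\end{lemma}
\begin{proof}
We use induction on $u$. If $u=1$, then $b=h\nu$, and we take the closed set $S=O_F(\nu)$. It is empty if $\nu=0$. Otherwise it is balanced by Lemma~\ref{lem:glue}, applied with $\nu$ in place of $m$.

Let $u\ge2$. The function $b_{u-1}(\cdot)$ is affine with slope $\sigma=h(N-hm)^{u-2}$. The excess $e=b-b_u(\nu)$ is a multiple of $h$, and
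\[
0\le e<(N-hm)\sigma\le|D|\,\Delta\sigma .
\]
So we can write $e=\sum_{z\in D}e_z$, where each $e_z$ is a multiple of $h$ in $[0,\Delta\sigma]$. Define $S$ through its slices.
\begin{itemize}
\item For $z\in O_F(m)$, let $S_z=\Sigma^{u-1}$.
\item For $z\in D$, apply the induction hypothesis with $\nu+\lfloor e_z/\sigma\rfloor\le M-(u-1)\Delta$ in place of $\nu$. It gives a closed balanced set $S_z\supseteq B_{u-1}(\nu)$ of size $b_{u-1}(\nu)+e_z$.
\item For every other $z$, let $S_z=B_{u-1}(\nu)$. This set is closed and balanced, by the induction hypothesis for the size $b_{u-1}(\nu)$.
\end{itemize}
Then $S\supseteq B_u(\nu)$ and $|S|=b_u(\nu)+e=b$.

Every slice is closed, so closedness needs checking only in the first digit. If $(z,x')\in S$ and $z\in O_j$ with $j\notin F$, then $x'\in B_{u-1}(\nu)$. This set is contained in every slice, so $S$ is closed.

For $z\notin O_F(m)$ we have $|S_z|\le b_{u-1}(\nu+\Delta)$. Thus
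\[
1-f_z\ge\Bigl(1-\frac{hm}N\Bigr)^{u-2}\Bigl(1-\frac{h(\nu+\Delta)}N\Bigr),\qquad
1-f\le\Bigl(1-\frac{hm}N\Bigr)^{u-1}\Bigl(1-\frac{h\nu}N\Bigr).
\]
It follows that $f_z\le f$ provided that $m(1-h\nu/N)\ge\Delta$. This holds because $m\ge\Delta^2$ and $1-h\nu/N\ge1-nM/N\ge1/\Delta$. By Lemma~\ref{lem:glue}, $S$ is balanced.
\end{proof}

\begin{lemma}\label{lem:size}
If $(h,d)$ is admissible and $\omega\le w-\varepsilon$, then $\Sigma^w$ contains a closed balanced set of size $b=h\lceil\ell/s\rceil$.
\end{lemma}
\begin{proof}
Let $m^*=M-w(\Delta+1)$. Since $N/(n\Delta)\ge2w\Delta\ge w(\Delta+1)+1$, we have $m^*\ge(1-2/\Delta)N/n$. With $\eta=h/n<1/2$, this gives
\[
1-\frac{hm^*}N\le1-\eta+\frac{2\eta}\Delta
\le(1-\eta)\Bigl(1+\frac{4\eta}\Delta\Bigr)\le(1-\eta)^{1-4/\Delta}.
\]
Hence $(1-hm^*/N)^w\le(1-\eta)^{w-\varepsilon}\le(1-\eta)^\omega=1-h/s$.

For $0\le m\le M$, the numbers $A(m)=N^w-(N-hm)^w$ are strictly increasing multiples of $h$, with $A(0)=0$. We have just shown that $A(m^*)\ge h\ell/s$, so $A(m^*)\ge b$. Choose $m\le m^*$ with $A(m)\le b<A(m+1)$. Then
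\[
\frac{hN^w}{n}<b<A(m+1)\le wh(m+1)N^{w-1}.
\]
So $m+1>N/(wn)\ge2\Delta^2$, and in particular $m\ge\Delta^2$.

For this $m$ we have $b_w(m)=A(m)$ and
\[
b_w(m+w)=A(m)+wh(N-hm)^{w-1}\ge A(m+1).
\]
Therefore $b_w(\nu)\le b<b_w(\nu+1)$ for some $\nu$ with $m\le\nu<m+w\le M-w\Delta$. Now apply Lemma~\ref{lem:tune}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Regard the coefficients in~\eqref{eq:checks} as distinct indeterminates. Suppose that a set of code symbols is matched to distinct checks, each symbol occurring in its own check. Then the corresponding square submatrix of the parity-check matrix has a nonzero determinant, because different permutations contribute different monomials. We exhibit such a matching for every required property.

For the MDS property, take any $r$ nodes. For each $x$, match their $r$ symbols in row $x$ to the $r$ checks at $x$. If all the resulting determinants are nonzero, then any $k$ nodes can be filled arbitrarily and determine the others.

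For repair, fix disjoint sets $F$ and $R$ whose sizes $(h,d)$ are admissible with $\omega\le w-\varepsilon$. Let $S$ be the set from Lemma~\ref{lem:size}, chosen as a function of $F$ and $d$ only. Let $R'=[n]\setminus(F\cup R)$, so that $|R'|=r-s$. Suppose that the rows $S$ of the helpers have been read. As $S$ is closed, the only unknowns in the checks at the words of $S$ are
\[
c_{i,y}\quad(i\in F,\ y\in\Sigma^w)\qquad\text{and}\qquad c_{j,x}\quad(j\in R',\ x\in S).
\]

Multiply the weights that balance $S$ by $h\ell/|S|\le s$. Every pair $(i,y)$ now sends weight $1$, and every $x\in S$ receives at most $s$. Thus any collection of $e$ pairs sends weight to at least $e/s$ words. Apply Hall's theorem with $s$ copies of each word. It assigns to each pair $(i,y)$ a word $x\in S$ with $y\in\Gamma_i(x)$, using no word more than $s$ times. Match the symbols assigned to $x$ with distinct checks among the first $s$ checks at $x$. Match the symbols $c_{j,x}$, $j\in R'$, with the other $r-s$ checks at $x$. All unknowns are now matched. If the resulting determinant is nonzero, then the matched checks determine all of them.

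We have listed at most $2^n+3^n<4^n\le q$ determinants. Each is a nonzero polynomial over $\F_q$ of degree at most one in each indeterminate. Their product is nonzero and has degree less than $q$ in each indeterminate. So it does not vanish at some choice of coefficients in $\F_q$, and this choice gives the required code.
\end{proof}

\section{Matching Bounds at Constant Rate}\label{sec:tight}
\begin{proof}[Proof of Theorem~\ref{thm:tight}]
By~\eqref{eq:omega}, $1<\omega\le1/\varepsilon$. So for a given $\varepsilon$, only finitely many values of $w$ occur below. Theorem~\ref{thm:lower} with $w=\lceil\omega-\varepsilon\rceil$ gives $\lind\ge\kappa(\varepsilon n)^w$.

For the upper bound, apply Theorem~\ref{thm:upper} with $w=\lceil\omega+\varepsilon\rceil$. Let $N$ be the least multiple of $s$ that is at least $2w\lceil4w/\varepsilon\rceil^2n$. Then $s\mid\ell$ and $N=O_\varepsilon(n)$.
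\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
The upper bounds follow from Theorem~\ref{thm:tight}. For the lower bounds we may assume that $n$ is large. Note that $2\le u\le1/\varepsilon$. Let $Z$ be the size of the intersection of a uniformly random $h$-subset of $V$ with a fixed $u$-subset. Then
\[
\pi_u=\Pr(Z\ge1)\le\E Z-\Pr(Z\ge2)\le\frac{uh}v-\frac{h(h-1)}{v^2},
\qquad\text{while}\qquad\frac hs=\frac{uh}n .
\]
In setting (C) we have $v=n$. For $h\ge2$ this gives $h/s-\pi_u\ge\frac12(h/v)^2$. In setting (I) we have $v=n-1$ and $uh/v-uh/n\le uh/v^2$. For $h\ge u+2$ this gives
\[
\frac hs-\pi_u\ge\frac{h(h-1-u)}{v^2}\ge\frac1{u+2}\Bigl(\frac hv\Bigr)^2 .
\]
Since $h/v\le1/2$, condition~\eqref{eq:excess} holds in both cases with $w=u+1$ and $t=u+3$. Lemma~\ref{lem:criterion} yields $\ell\ge\kappa(\varepsilon n)^{u+1}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
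We have determined $\lind$ and $\lcon$ up to a constant factor when $k-h$ and $d-k$ are linear in $n$ and $\omega$ stays away from the integers. In this range, our results show how far the bound~\eqref{eq:old} of~\cite{WZH} can be improved. For bounded $h$, it already has the right order. For $h\to\infty$ with $h=o(n)$, it is too small by a factor of order $h^{\lceil n/s\rceil}$. For $h$ proportional to $n$, it is constant, while the true order is $n^{\lceil\omega\rceil}$, and $\lceil\omega\rceil$ can exceed $\lceil n/s\rceil$ by any fixed amount.

For example, let $k=n/2$ and $d=n-h$, so that $\omega=\ln(1-2h/n)/\ln(1-h/n)$. Theorems~\ref{thm:tight} and~\ref{thm:boundary} give the last three lines of the following table. The first line is known~\cite{Balaji,Sasidharan}.
\begin{center}
\begin{tabular}{c|c|c}
Number of failures & Bound~\eqref{eq:old} & $\lcon$\\ \hline
$h=1$ & $\Theta(n^2)$ & $\Theta(n^2)$\\
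$2\le h\le0.38n$ & $\Theta((n/h)^2)$ & $\Theta(n^3)$\\
$0.39n\le h\le0.45n$ & $O(1)$ & $\Theta(n^4)$\\
$0.46n\le h\le0.48n$ & $O(1)$ & $\Theta(n^5)$
\end{tabular}
\end{center}

Three questions remain. First, when $\omega$ approaches an integer outside the cases of Theorem~\ref{thm:boundary}, the two sides of Theorem~\ref{thm:tight} differ by a factor of order $n$. Second, for $d<n-h$ we do not know whether repair sets that depend on the whole helper set can lower the degree. Third, our codes are not explicit and use symbols of $\Theta(n)$ bits. It would be useful to reach the same order with explicit codes over small fields.

\appendix[Proof of Lemma~\ref{lem:shadow}]
We use the following case of the Kruskal--Katona theorem~\cite{Kruskal,Katona}. Let $0\le j\le i\le z$ be integers. If a family of $i$-sets has at least $\binom zi$ members, then at least $\binom zj$ sets of size $j$ are contained in some member.

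\begin{proof}
If $h\le t$, then any one member of $\cG$ lies in $X$ with probability $p^h\ge\gamma^t$.

Let $h>t$. Then
\[
|\cG|\ge\Bigl(\frac hv\Bigr)^t\binom vh\ge\binom{v-t}{h-t}=\binom{v-t}{v-h}.
\]
Apply the theorem to the complements of the members of $\cG$. For $h\le m\le v$, it shows that at least $\binom{v-t}{v-m}=\binom{v-t}{m-t}$ of the $m$-subsets of $V$ contain a member of $\cG$. So the required probability is at least
\[
\sum_{m=h}^v\binom{v-t}{m-t}p^m(1-p)^{v-m}
=p^t\Pr\bigl(\mathrm{Bin}(v-t,p)\ge h-t\bigr)
\ge p^t\Pr\bigl(\mathrm{Bin}(v,p)\ge h\bigr).
\]
Since $h=(p-\gamma)v$, Chebyshev's inequality bounds the last probability below by $1-1/(4\gamma^2v)\ge1/2$.
\end{proof}

\end{document}
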